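\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\tW}{\widetilde{\Omega}}
\newcommand{\Q}{\mathsf{Q}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Tight Query--Space Tradeoffs for\\ Quantum Estimation of Shannon and Tsallis Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

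\begin{abstract}
Multi-level quantum estimators approximate the Shannon entropy of a distribution on $n$ symbols to additive error $\eps$ with $\tO(\sqrt n/\eps)$ purified queries and polylogarithmic memory. We determine, up to polylogarithmic factors, how the query complexity depends on the number $S$ of qubits.
\begin{itemize}
\item For the Shannon entropy it is $\tT\big(\sqrt{n/S}/\eps+\sqrt{n/\eps}+1/\eps\big)$. Thus the multi-level estimator is optimal for polylogarithmic memory. It can be beaten by a polynomial factor, but only with polynomial memory.
\item For the $q$-Tsallis entropy, the term that depends on memory is $n^{3/2-q}/(\eps\sqrt S)$. Memory gives a polynomial saving exactly when $1/2<q<3/2$.
\end{itemize}
The lower bounds hold for a decision problem, allow intermediate measurements and resets, and remain tight when the number of queries is far larger than $n$. They follow from a bound for arbitrary functionals $\sum_i f(p_i)$. Its proof continues the algorithm analytically in a parameter of the oracle, and measures progress by the logarithm of the norm of the continued channel.
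\end{abstract}

\tableofcontents

\section{Introduction}

Entropy estimation is one of the main test cases for quantum speedups in statistics. For the Shannon entropy of a distribution on $n$ symbols, the quantum query upper bound went from $\tO(\sqrt n/\eps^2)$ \cite{LW19} to $\tO(\sqrt n/\eps^{1.5})$ \cite{GL20} and then to $\tO(\sqrt n/\eps)$ \cite{SJ25}. For constant $\eps$, the dependence on $n$ is optimal up to logarithms \cite{BKT20}.

Chen, Gao, Li, Wang, and Wang \cite{CGL26} brought a second resource into this problem. Their multi-level framework for functionals $\sum_i f(p_i)$ is designed to save qubits. It attains $\tO(\sqrt n/\eps)$ for the Shannon entropy with only a constant number of ancillas for separating the levels. It also gives near-optimal estimators, when $n$ is unrestricted, for the Tsallis entropy
\[
\mathrm H_q(p)=\frac1{1-q}\Big(\sum_{i=1}^n p_i^q-1\Big)
\]
of every order $q>1$. For $1/2<q<1$, Gao, Xiong, and Li \cite{GXL26} then gave two estimators. One adapts the multi-level framework and makes $\tO(n^{3/2-q}/\eps)$ queries. The other saves a factor of $\sqrt n$ at very high precision, but stores an estimate of every $p_i$. The known lower bounds do not depend on memory, so they cannot say whether this storage is needed. This leads to the question:
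\[
\textit{How many queries does it cost to estimate entropy with few qubits?}
\]
We answer it for every memory size from polylogarithmic upward.

The main difficulty is the lower bound. The standard method for query--space tradeoffs cuts a computation into segments and counts the outputs produced in each one \cite{BC82,KSW07,HM23}. An estimator produces one short output, at the end. Tradeoffs for short outputs were posed as a challenge in \cite{Aar21}, and the first results are recent. They concern nested collisions \cite{HHL26}, a related decision problem \cite{GJX26}, and collision finding. For collision finding, the known bound is tight for label-symmetric algorithms \cite{MZ26} and is $T^{5/2}S=\Omega(N)$ in general \cite{DDL26}. These works use function oracles, which are stronger than the purified oracles considered here, so the results are not comparable with ours. Classical entropy estimation with little memory is studied in \cite{ABIS19,AMNW22,Str26}.

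\subsection{Main results}

We use the purified query model, in which a distribution is given by a unitary with
\[
\mathcal O_p\ket{\zero}=\sum_{i=1}^n\sqrt{p_i}\,\ket i\ket{\phi_i}
\]
for some unit vectors $\ket{\phi_i}$. Let $\mathrm H_1(p)=-\sum_ip_i\ln p_i$. Let $\Q_q(n,\eps,S)$ be the least number of queries with which an algorithm on $S$ qubits estimates $\mathrm H_q(p)$ to additive error $\eps$ with probability at least $2/3$. All memory counts toward $S$, including classical bits (Definition~\ref{def:model}).

In the next two theorems, $q$ is fixed, $n$ is sufficiently large, and
\begin{equation}\label{eq:range}
0<\eps\le\min\{1,\ n^{1-q}/\log^6n\},\qquad S\ge\log^{C}(n/\eps),
\end{equation}
where $C$ is a suitable constant.

\begin{theorem}[Shannon entropy, Theorems~\ref{thm:ts-up} and~\ref{thm:ts-low} with $q=1$]\label{thm:shannon}
\[
\Q_1(n,\eps,S)=\tT\left(\frac{\sqrt n}{\eps\sqrt S}+\sqrt{\frac n\eps}+\frac1\eps\right).
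\]
\end{theorem}

The optimal number of queries $T$ therefore satisfies $T^2S=\tT(n/\eps^2)$ until $S$ reaches $\min\{n,1/\eps\}$, and further memory does not help. For example, at $\eps=1/n$ the complexity falls from $\tT(n^{3/2})$ to $\tT(n)$ as $S$ grows to $n$.

An $\Omega(\sqrt n/\eps)$ lower bound with no restriction on memory is stated in \cite[Theorem~6]{SJ25}, and Theorem~\ref{thm:shannon} contradicts it. The argument there multiplies a lower bound for queries to a list of symbols by the cost of computing one frequency. These two problems do not form a composed function, so their complexities need not multiply. Our theorem shows that the stated bound does hold, up to logarithms, for polylogarithmic memory.

\begin{theorem}[Tsallis entropy, Theorems~\ref{thm:ts-up} and~\ref{thm:ts-low} combined]\label{thm:tsallis}
For $0<q<3/2$,
\[
\Q_q(n,\eps,S)=\tT\left(\frac{n^{3/2-q}}{\eps\sqrt S}+D_q\right),\qquad
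D_q=\begin{cases}(n/\eps)^{\frac1{2q}}+n^{1-q}/\eps,&q\le1,\\[2pt] n^{1-q/2}/\sqrt\eps+1/\eps,&q>1.\end{cases}
\]
\end{theorem}

For $q\le1/2$, the first term is at most $D_q$. For $q\ge3/2$, the bound $\tT(1/\eps)$ of \cite{CGL26} is already attained with polylogarithmic memory. Hence memory matters exactly for $1/2<q<3/2$. For $1/2<q<1$, every estimator with the high-precision rate $\tO(n^{1-q}/\eps)$ of \cite{GXL26} must use $\tW(n)$ memory. Table~\ref{tab:results} lists the two ends of the tradeoff.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Order & Previous, polylog memory & Ours, polylog memory & Ours, unlimited memory\\\hline
$0<q\le\frac12$ & $\tO((n/\eps)^{\frac1{2q}})$ \cite{GXL26} & $\tT((n/\eps)^{\frac1{2q}})$ & $\tT((n/\eps)^{\frac1{2q}})$\\\hline
$\frac12<q<1$ & $\tO(n^{\frac32-q}/\eps)$ \cite{GXL26} & $\tT(n^{\frac32-q}/\eps)$ & $\tT((n/\eps)^{\frac1{2q}}+n^{1-q}/\eps)$\\\hline
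$q=1$ & $\tO(\sqrt n/\eps)$ \cite{SJ25,CGL26} & $\tT(\sqrt n/\eps)$ & $\tT(\sqrt{n/\eps}+1/\eps)$\\\hline
$1<q<\frac32$ & $\tO(\eps^{-\frac1{2(q-1)}})$ \cite{CGL26} & $\tT(n^{\frac32-q}/\eps)$ & $\tT(n^{1-\frac q2}/\sqrt\eps+1/\eps)$\\\hline
\end{tabular}
\caption{Query complexity of estimating $\mathrm H_q$ in the range \eqref{eq:range}.}
\label{tab:results}
\end{table}

All of these lower bounds come from one theorem, which applies to any additive functional.

\begin{theorem}[Informal version of Theorem~\ref{thm:general}]
Let $f$ be continuous, and let $[\alpha,\beta]$ be an interval with $N(\alpha+\beta)\le1$, where $2N<n$. Let $c$ be the Chebyshev coefficient of $f$ on $[\alpha,\beta]$ of a specified order $\Theta(\log n)$. Put $M=N|c|/\eps$ and $x=(\sqrt\beta-\sqrt\alpha)^2/2$. If $M$ exceeds a large multiple of $\log^2n$, then estimating $\sum_if(p_i)$ to additive error $\eps$ on $S$ qubits requires
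\[
\tW\left(\sqrt{\frac Mx}+\frac{M}{\sqrt{x\min\{N,S\}}}\right)
\]
queries. This holds even for distinguishing two fixed distributions, each given up to relabeling.
\end{theorem}

\subsection{Techniques}

\paragraph{Limitations of prior approaches.}
The lower bounds in \cite{CGL26} are lifted from sample lower bounds that hold for unlimited memory. The segment method does see memory: it removes the state passed between two segments at the price of a factor $2^{O(S)}$. This is affordable when a segment succeeds with exponentially small probability, as it does when it must produce many outputs. For estimation, a segment can have an inverse polynomial distinguishing advantage, and the factor $2^{O(S)}$ destroys the bound.

\paragraph{The lower bound: growth off the real axis.}
We hide an angle $\theta$ in the oracle through $N$ phases $z_j=e^{\ii(\theta+2\pi r_j/L)}$, where the $r_j$ are random and $L=\Theta(\log n)$. The entropy depends noticeably on $\theta$, while the moments of $z_j$ of order below $L$ do not. We must show that the acceptance probability of an algorithm has a small derivative in $\theta$.

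We let $\theta$ range over a complex strip. A segment of the algorithm is then no longer a channel, and we take the logarithm of its norm as the measure of progress. This measure is subadditive over segments, and it turns the factor $2^{O(S)}$ into an additive $O(S)$. By the three-lines theorem, it also controls the derivative on the real axis. The last step plays the role of Bernstein's inequality in the polynomial method \cite{NW99}. Razborov \cite{Raz03} similarly converts an exponential norm bound into a degree bound in communication complexity.

It remains to bound one matrix entry of a segment with $B$ queries. Lemma~\ref{lem:strip} shows that its mean square on the strip is $e^{O(1+B^2x)}$, where $x$ is about $1/n$ for the Shannon entropy. The proof works in the Fourier basis of the oracle, as in the compressed oracle method \cite{Zha19}. It replaces the level-by-level counting of multi-collisions \cite{LZ19} with an exponential weight that decreases in time. Segments of length $\sqrt{nS}$ then make progress $\tO(S)$ each, and total progress $\tW(1/\eps)$ is required.

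\paragraph{The upper bound: sharing queries between copies.}
We use the dyadic levels of \cite{SJ25,CGL26}, and we mix sampling from $p$ with the uniform sampling of \cite{GXL26}. On a level with probabilities near $x$, we run amplitude estimation on $t$ copies in parallel. As in \cite{BDHK22,OWY25}, this divides the number of rounds by $t$. Each copy uses its probability $p_i$ only through phases $e^{\ii2^kp_i}$. The product of these phases over all copies is determined by one linear function of $p$, which can be implemented as in multivariate estimation \cite{vA21,CHJ22}. A round then costs $\tO(t+\sqrt{t/x})$ queries instead of $\tO(t/\sqrt x)$.

\subsection{Open questions}
\begin{itemize}
\item Our bound counts classical and quantum memory together. What is the complexity with few qubits and unlimited classical memory?
\item Our hard oracles use complex phases in the purification. The proof does not cover queries to the complex conjugate of $\mathcal O_p$, or to a string with empirical distribution $p$. Does the tradeoff hold in those models?
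\item The von Neumann entropy of a state of rank $R$ can be estimated with $\tO(R/\eps)$ queries \cite{HLZ26}. Is this optimal for polylogarithmic memory?
\end{itemize}

\section{Preliminaries}

\subsection{Notation and model}

We write $\ii=\sqrt{-1}$ and $\|\cdot\|_1$ for the trace norm. For a linear map $\mathcal E$ on matrices, $\|\mathcal E\|=\max_{\|X\|_1\le1}\|\mathcal E(X)\|_1$. Unless stated otherwise, tildes hide powers of $\log(n/\eps)$, and constants may depend on $q$.

\begin{definition}\label{def:model}
A query is the unitary $\sum_{c\in\{-1,0,1\}}\ket c\bra c\otimes\mathcal O_p^{\,c}$. A \emph{$(T,S)$-algorithm} acts on $S$ qubits, including the query registers. It starts in a fixed state, alternates $T$ queries with arbitrary channels that do not depend on the oracle, and ends with an arbitrary measurement.
\end{definition}

The channels may vary from step to step, and may measure or reset qubits. Our lower bounds use a purifying register of one qubit. Our upper bounds assume that this register has logarithmic size. If it is larger, the memory bound is multiplied by its number of qubits.

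\subsection{Quantum subroutines}

\begin{lemma}[\cite{GAW19,GSLW19}; see {\cite[Proposition~2.10 and Lemma~2.11]{CHJ22}}]\label{lem:tools}
Let $V\ket\zero$ have a flag qubit that equals $1$ with probability $y$, and let $\eta\in(0,1/2)$. The following circuits use $V$ and $V^\dagger$ as black boxes, with a number of extra qubits polylogarithmic in the parameters.
\begin{enumerate}
\item For $\gamma\ge1$, a circuit with $O(\gamma\log(1/\eta))$ calls raises the flag probability to $\gamma^2y\pm\eta$, provided that $\gamma^2y\le1/4$.
\item For $\tau\ge0$, a circuit with $O(\tau+\log(1/\eta))$ calls maps $\ket\zero$ to within $\eta$ of $e^{\ii\tau y}\ket\zero$.
\end{enumerate}
\end{lemma}

A Hadamard test for a phase $e^{\ii\varphi}$, with a chosen offset $\varphi_0$, accepts with probability $(1+\cos(\varphi+\varphi_0))/2$. Phase estimation \cite{Kit95} finds $\varphi$ modulo $2\pi$ to error $\delta$, with failure probability $\eta$, from $O(\log(1/(\delta\eta)))$ Hadamard tests for each phase $e^{\ii2^b\varphi}$ with $2^b=O(1/\delta)$.

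\subsection{Fourier approximations}

Fix a nonincreasing smooth function $\zeta$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and satisfies $|\zeta^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. Such functions exist by \cite[Theorem~1.3.5]{Hor90}. The function $\chi(y)=\zeta(y)-\zeta(2y)$ is supported on $[1/2,2]$. For $p\in[0,1]$,
\begin{equation}\label{eq:partition}
\sum_{j=0}^J\chi(2^jp)=1-\zeta(2^{J+1}p),
\end{equation}
which lies in $[0,1]$ and equals $1$ when $p\ge2^{-J}$.

\begin{lemma}\label{lem:fourier}
Let $v$ be holomorphic and bounded by $Z$ within distance $1/4$ of $[1/2,2]$. Extend $u=\chi v$ by zero to $[0,2\pi]$. Then $u(y)=\sum_m\hat u(m)e^{\ii my}$ with $|\hat u(m)|=O(Ze^{-c\sqrt{|m|}})$, where $c>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Cauchy's estimates and Leibniz's rule give $|u^{(k)}|\le ZC_1^{k+1}(k!)^2$. Integrating by parts $k$ times gives $|\hat u(m)|\le ZC_1(C_1k^2/|m|)^k$. Take $k=\lfloor\sqrt{|m|/(eC_1)}\rfloor$.
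\end{proof}

\section{Parallel Multi-Level Estimation}

In this section, $f\colon[0,1]\to\mathbb R$ is a nonzero function whose restriction to $(0,1]$ extends holomorphically to $\Re z>0$. Let $J\geq0$ satisfy $n|f(p)|\le\eps/2$ for all $0\le p\le2^{-J}$. For $0\le j\le J$, let $A_j>0$ be an upper bound on $|f(2^{-j}y)|$ over all complex $y$ within distance $1/4$ of $[1/2,2]$, and put
\[
M_j=\max\left\{1,\ \frac{A_j\min\{n,2^j\}}{\eps}\right\}.
\]
Here tildes hide powers of $\log(n2^J\max_jM_j)$. The error parameter $\eta$ is a sufficiently small inverse polynomial in $n2^J\max_jM_j$.

\subsection{Batched phase gates}

Let $P_k$ be the gate on a label $i\in[n]$ and two control bits given by
\[
P_k\ket{i,b,c}=\exp(\ii\,bc\,2^kp_i)\ket{i,b,c}.
\]
In a basis state of $t$ copies of these registers, call a copy \emph{active} if $bc=1$. Let $\mathcal G(k,\mu)$ be the span of the basis states in which every active copy has $2^kp_i\le4$, and no label occurs in more than $\mu$ active copies.

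\begin{lemma}\label{lem:batch}
On $\mathcal G(k,\mu)$, the gate $P_k^{\otimes t}$ and its inverse can be implemented to error $\eta$ with $\tO(t+\sqrt{\mu t2^k})$ queries and $\tO(1)$ extra qubits.
\end{lemma}
\begin{proof}
Fix a basis state in $\mathcal G(k,\mu)$, and let $d_i\le\mu$ be the number of active copies with label $i$. Let $V$ apply $\mathcal O_p$ to a fresh register and, if the new label is $i$, set a flag with probability $d_i/\mu$. The flag probability is
\[
y=\frac1\mu\sum_id_ip_i\le y_0:=\frac{4t}{2^k\mu},
\]
and the phase to be applied is $e^{\ii2^k\mu y}$.

Let $\gamma=\max\{1,1/(2\sqrt{y_0})\}$. If $\gamma>1$, apply part 1 of Lemma~\ref{lem:tools} with error $\eta/(32t)$. Then apply part 2 with error $\eta/2$ and $\tau=2^k\mu/\gamma^2\le16t$. This costs $\tO(t\gamma)=\tO(t+\sqrt{\mu t2^k})$ queries. The circuit uses the $t$ copies only as controls, so the error bound extends to superpositions. Its inverse implements the inverse gate.
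\end{proof}

\subsection{The experiment for one level}

Define
\[
F_j=\sum_i\chi(2^jp_i)f(p_i),\qquad w_i=\frac{p_i+1/n}2,\qquad u_j(y)=\chi(y)\,\frac{2f(2^{-j}y)}{2^{-j}y+1/n}.
\]
Then $F_j=\sum_iw_iu_j(2^jp_i)$. By \eqref{eq:partition} and the choice of $J$, the sum $\sum_{j=0}^JF_j$ is within $\eps/2$ of $\sum_if(p_i)$.

Within distance $1/4$ of $[1/2,2]$, the fraction in $u_j$ is bounded by $8A_j\min\{n,2^j\}\le8\eps M_j$. By Lemma~\ref{lem:fourier}, there is $Z_j=\Theta(\eps M_j)$ with $\sum_m|\hat u_j(m)|\le Z_j$. Moreover, the terms with $|m|>d$ contribute at most $\eta Z_j$ to this sum, for some $d=O(\log^2(1/\eta))$.

\begin{algorithm}[ht]
\caption{The experiment for level $j$}\label{alg:level}
Draw $i$ from $w$ using one query, and set $b_0=1$\;
\For{$k=0$ \KwTo $j-1$}{
If $b_k=0$, set $b_{k+1}=0$\;
If $b_k=1$, estimate $2^kp_i$ to within $1/2$ by Hadamard tests for $P_k$, assuming that it lies in $[0,4]$. Set $b_{k+1}=1$ if the estimate is at most $3/2$, and $b_{k+1}=0$ otherwise\;
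}
Choose each integer $m\in[-d,d]$ with probability $|\hat u_j(m)|/(2Z_j)$, and choose none with the remaining probability\;
If $b_j=1$ and some $m$ was chosen, output the result of a Hadamard test for $P_j^m$ with offset $\arg\hat u_j(m)$. Otherwise output a fair coin\;
\end{algorithm}

\begin{lemma}\label{lem:level}
Algorithm~\ref{alg:level} uses one query and $\tO(1)$ gates $P_k^{\pm1}$ with $k\le j$. Except with probability $\eta$, every $k$ with $b_k=1$ satisfies $2^kp_i\le4$. The acceptance probability $a$ lies in $[1/4,3/4]$, and
\[
a=\frac12+\frac{F_j}{4Z_j}+O(\eta).
\]
\end{lemma}
\begin{proof}
Since $4<2\pi$, a number $y\in[0,4]$ can be estimated to within $1/2$ from $\tO(1)$ Hadamard tests for $e^{\ii y}$, with failure probability $\eta/(J+1)$. Fix $i$, and suppose that no estimate fails. If $b_{k+1}=1$, then by induction the estimate in step $k$ was valid, so $2^kp_i\le2$ and $2^{k+1}p_i\le4$. Conversely, if $2^jp_i\le2$, then $2^kp_i\le1$ for all $k<j$, so $b_j=1$.

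Thus $b_j=0$ implies $u_j(2^jp_i)=0$. If $b_j=1$, then $y=2^jp_i$ lies in $[0,2\pi]$, and the acceptance probability is
\[
\frac12+\frac1{4Z_j}\Re\sum_{|m|\le d}\hat u_j(m)e^{\ii my}=\frac12+\frac{u_j(y)}{4Z_j}+O(\eta).
\]
Averaging over $i$ gives the formula for $a$. A fair coin is output with probability at least $1/2$, so $a\in[1/4,3/4]$.
\end{proof}

\subsection{The estimator and its analysis}

\begin{theorem}\label{thm:upper}
For every integer $1\le t\le n$, there is an algorithm on $\tO(t)$ qubits that estimates $\sum_if(p_i)$ to additive error $\eps$ with probability at least $2/3$, using
\[
\tO\left(\sum_{j=0}^J\Big(M_j+\sqrt{2^jM_j}+M_j\sqrt{2^j/t}\Big)\right)
\]
queries.
\end{theorem}
\begin{proof}
We estimate each $F_j$ in turn to error $\eps/(2J+2)$. It suffices to do this with
\begin{equation}\label{eq:levelcost}
\tO\big((1+M_j/t)(t+\sqrt{t2^j})\big)
\end{equation}
queries, since we may then replace $t$ by $\min\{t,\lceil M_j\rceil\}$ on level $j$.

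Defer all measurements in Algorithm~\ref{alg:level} to obtain a fixed unitary circuit $U$ on $\tO(1)$ qubits. Every gate $P_k^{\pm1}$ in $U$ has $b_k$ as its first control bit. Once written, the label and the bits $b_k$ are used only as controls. Let $\Pi$ project onto acceptance, and let $\mathcal P$ be the plane spanned by $\Pi U\ket\zero$ and $(I-\Pi)U\ket\zero$. On $\mathcal P$, the operator
\[
G=(2U\ket\zero\bra\zero U^\dagger-I)(I-2\Pi)
\]
has eigenvalues $e^{\pm\ii\varphi}$, where $\sin^2(\varphi/2)=a$ \cite{BHMT02}. Hence $\varphi\in[\pi/3,2\pi/3]$.

\paragraph{Parallel phase estimation.}
First assume that the gates $P_k$ are exact. Prepare $t$ copies of $U\ket\zero$. A \emph{round} applies $G^{s_1}\otimes\dots\otimes G^{s_t}$, with the exponents $s_1,\dots,s_t\in\{-1,0,1\}$ held in control registers. Only the reflections need to be controlled, so a round applies $(U^\dagger)^{\otimes t}$ and $U^{\otimes t}$ once each.

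All rounds commute with the eigenprojectors of $G$ on each copy. We may therefore analyze the procedure as if each copy were in an eigenstate. Since $\sin\varphi\ge\sqrt3/2$, Hadamard tests on each copy find the signs of all $t$ eigenphases in $\tO(1)$ rounds, except with probability $\eta$.

With these signs as exponents, one round applies the controlled phase $e^{\ii t'\varphi}$ for any chosen $t'\le t$. A Hadamard test for $e^{\ii2^b\varphi}$ thus takes $\lceil2^b/t\rceil$ rounds. Phase estimation finds $\varphi$, and hence $a$, to a small constant multiple of $1/((J+1)M_j)$ in $\tO(1+M_j/t)$ rounds. By Lemma~\ref{lem:level}, this gives $F_j$ to the required accuracy.

\paragraph{Validity of batching.}
Let $R$ be the projector onto an event determined by the label and the bits $b_k$ of one copy, and let $\Pr[R]$ be its probability in Algorithm~\ref{alg:level}. Since $R$ commutes with $\Pi$ and $a\in[1/4,3/4]$, the compression of $R$ to $\mathcal P$ has norm at most $4\Pr[R]$.

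Consider a moment when a layer $(P_k^{\pm1})^{\otimes t}$ is applied. The state of the copies is then supported on $(V^\dagger\mathcal P)^{\otimes t}$, where $V$ is a final part of $U$ that changes neither the label nor $b_k$. By the norm bound and Lemma~\ref{lem:level}, the probability that some copy has $b_k=1$ and $2^kp_i>4$ is at most $4t\eta$.

A label with $2^kp_i\le4$ has $w_i\le2^{1-k}+1/n$. Set
\[
\mu=\big\lceil22t(2^{1-k}+1/n)+\log_2(n/\eta)\big\rceil .
\]
The norms of the compressions multiply under tensor products. Hence the probability that this label occurs in at least $\mu$ copies is at most
\[
\binom t\mu(4w_i)^\mu\le(4etw_i/\mu)^\mu\le2^{-\mu}\le\eta/n.
\]
The state therefore has weight at most $(4t+1)\eta$ outside $\mathcal G(k,\mu)$. Replacing the layer by the circuit of Lemma~\ref{lem:batch} causes an error of $O(\sqrt{t\eta})$. These errors add over the $\tO(\sum_jM_j)$ layers, so their total is negligible.

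\paragraph{Complexity analysis.}
Since $t\le n$ and $k\le j$, we have $\sqrt{\mu t2^k}=\tO(t+\sqrt{t2^j})$. A round consists of $\tO(1)$ layers and $2t$ direct queries. This proves \eqref{eq:levelcost}. The copies, their signs, and the counters occupy $\tO(t)$ qubits.
\end{proof}

\section{Tsallis Entropy Estimation}

\begin{theorem}\label{thm:ts-up}
For $0<q<3/2$ and parameters as in \eqref{eq:range},
\[
\Q_q(n,\eps,S)=\tO\big(n^{3/2-q}/(\eps\sqrt S)+D_q\big).
\]
\end{theorem}
\begin{proof}
Use $f(p)=p^q/(1-q)$ for $q\ne1$, and $f(p)=-p\ln p$ for $q=1$. We can take $A_j=\tO(2^{-jq})$, $2^{-J}=\tT((\eps/n)^{1/q})$, and $t=\tT(\min\{n,S\})$. With $x=2^{-j}$, put
\[
M(x)=x^q\min\{n,1/x\}/\eps .
\]
By \eqref{eq:range}, $M(x)=\tW(1)$ on $[2^{-J},1]$, so $M_j=\tO(M(x))$. By Theorem~\ref{thm:upper}, the cost of the level is
\[
\tO\big(M(x)+\sqrt{M(x)/x}+M(x)/\sqrt{tx}\big).
\]
Each term is a power of $x$ on either side of $1/n$. It therefore suffices to consider $x=2^{-J}$, $x=1/n$, and $x=1$. The total is
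\[
\tO\left(\Big(\frac n\eps\Big)^{\frac1{2q}}+\frac{n^{1-q/2}}{\sqrt\eps}+\frac{n^{1-q}}\eps+\frac{n^{3/2-q}}{\eps\sqrt{\min\{n,S\}}}+\frac1\eps\right).
\]
With $\delta=\eps n^{q-1}\le1$, the first two terms are $\sqrt n\,\delta^{-1/(2q)}$ and $\sqrt n\,\delta^{-1/2}$. The first is the larger for $q\le1$, and the second is the larger for $q>1$. The claim follows.
\end{proof}

\section{Lower Bounds}

\subsection{Oracles with a hidden phase}

Let $\ell=\lceil\log_2n\rceil$ and $L=2\ell+1$. Call an integer $N$ and an interval $[\alpha,\beta]$ \emph{admissible} if $N$ is a positive multiple of $L$, $2N<n$, $0\le\alpha<\beta$, and $N(\alpha+\beta)\le1$. Fix such a pair, and set $x=(\sqrt\beta-\sqrt\alpha)^2/2$.

The oracle acts on a label and one purifying qubit. For $j\in[N]$, define
\[
\ket{e_j}=\frac{\ket{2j-1}-\ket{2j}}{\sqrt2}\ket1,\qquad
\ket{\psi_0}=\left(\frac{\sqrt\beta+\sqrt\alpha}2\sum_{i=1}^{2N}\ket i+\sqrt{1-N(\alpha+\beta)}\,\ket n\right)\ket1 .
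\]
The vectors $\ket\zero,\ket{\psi_0},\ket{e_1},\dots,\ket{e_N}$ are mutually orthogonal. For $r\in\mathbb Z_L^N$ and $\theta\in\mathbb C$, let $z_j=e^{\ii(\theta+2\pi r_j/L)}$ and
\[
K(r,\theta)=K_0+\sqrt x\sum_{j=1}^N\big(z_j\ket{e_j}\bra\zero-z_j^{-1}\ket\zero\bra{e_j}\big),\qquad K_0=\ket{\psi_0}\bra\zero-\ket\zero\bra{\psi_0}.
\]
This matrix is entire and $2\pi$-periodic in $\theta$, and
\begin{equation}\label{eq:adjoint}
K(r,\bar\theta)^\dagger=-K(r,\theta).
\end{equation}
Our oracle is $\mathcal O(r,\theta)=\exp(\frac\pi2K(r,\theta))$. For real $\theta$, it is a rotation taking $\ket\zero$ to the unit vector $\ket{\psi_0}+\sqrt x\sum_jz_j\ket{e_j}$. It is therefore a purified oracle for the distribution with
\begin{equation}\label{eq:dist}
p_{2j-1},\,p_{2j}=\frac{\alpha+\beta}2\pm\frac{\beta-\alpha}2\cos\Big(\theta+\frac{2\pi r_j}L\Big),\qquad p_n=1-N(\alpha+\beta).
\end{equation}

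Call $r$ \emph{balanced} if each residue occurs in it exactly $N/L$ times. For balanced $r$, the distribution \eqref{eq:dist} depends only on $\theta$, up to relabeling. A uniformly random $r$ is balanced with probability at least $(N+1)^{-L}$, because the balanced histogram is the most likely of at most $(N+1)^L$ histograms.

\subsection{Amplitudes on a complex strip}

A query to $\mathcal O(r,\theta)$ has the form $\exp(\frac\pi2\sigma\otimes K)$, where $\sigma$ is Hermitian and $\|\sigma\|\le1$. For $B\ge1$, a \emph{$B$-query amplitude} is a function
\[
g(r,\theta)=\bra vV_B\,e^{\frac\pi2\sigma_B\otimes K(r,\theta)}\,V_{B-1}\cdots V_1\,e^{\frac\pi2\sigma_1\otimes K(r,\theta)}\,V_0\ket u .
\]
Here $u$ and $v$ are unit vectors, the $V_s$ are contractions, and the $\sigma_s$ are Hermitian contractions on a workspace of any finite dimension. None of them depends on $r$ or $\theta$.

For complex $\theta$, the operator norm of this product can be exponential in $B|\Im\theta|$. The next lemma shows that a single entry is much smaller on average.

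\begin{lemma}\label{lem:strip}
Let $g$ be a $B$-query amplitude, and let $r$ be uniform in $\mathbb Z_L^N$. If $|\Im\theta|\le1/L$, then
\[
\mathbb E_r|g(r,\theta)|^2\le\exp(2+23B^2x).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:adjoint}, $\overline{g(r,\bar\theta)}$ is also a $B$-query amplitude, obtained by reversing the circuit. We may therefore fix $\theta$ with $0\le\Im\theta\le1/L$.

\paragraph{Fourier expansion.}
The monomials $z^m=\prod_jz_j^{m_j}$, for $m\in\{-\ell,\dots,\ell\}^N$, form an orthogonal basis of the functions of $r$. They satisfy $|z^m|=\exp(-\Im\theta\sum_jm_j)$. Let $m\oplus j$ be obtained from $m$ by increasing $m_j$ by one, where $\ell$ wraps around to $-\ell$. Since $z_j^L=e^{\ii L\theta}$,
\[
z_jz^m=\kappa(m_j)\,z^{m\oplus j},\qquad \kappa(\ell)=e^{\ii L\theta},\qquad\kappa(k)=1\ \text{ for }k\ne\ell .
\]
View each query as the evolution $\dot\phi=(\sigma\otimes K)\phi$ for time $\pi/2$, with the $V_s$ applied instantaneously. At time $\tau\in[0,\pi B/2]$, write the state as $\phi=\sum_m\phi_mz^m$, where the vectors $\phi_m$ do not depend on $r$. Initially, only $m=0$ occurs.

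\paragraph{The weight.}
Define
\[
h(k)=\begin{cases}2^{k-\ell},&0\le k\le\ell,\\1,&-\ell\le k<0,\end{cases}\qquad W(m)=\sum_{j=1}^Nh(m_j),\qquad\lambda=1-\frac\tau{\pi B}.
\]
Let $\xi_m=e^{\lambda W(m)}\phi_m$, and put
\[
Y=\sum_m\|\xi_m\|^2,\qquad E=\sum_mW(m)\|\xi_m\|^2 .
\]
Initially $Y\le e^2$, because $W(0)=N2^{-\ell}\le1$. Each $V_s$ acts separately on each $\xi_m$, so it does not increase $Y$.

Let
\[
\omega_{m,j}=\kappa(m_j)\exp\big(\lambda(W(m\oplus j)-W(m))\big).
\]
We claim that $\big|\ln|\omega_{m,j}|\big|\le h(m_j)$. If $0\le m_j<\ell$, then $W$ increases by exactly $h(m_j)$. If $m_j<0$, then $W$ changes by at most $1=h(m_j)$. If $m_j=\ell$, then $W$ does not change, and $\big|\ln|\kappa(\ell)|\big|=L\Im\theta\le1=h(\ell)$. This proves the claim. Since $h\le1$,
\begin{equation}\label{eq:omega}
\big|\omega_{m,j}-\bar\omega_{m,j}^{-1}\big|=2\sinh\big|\ln|\omega_{m,j}|\big|\le3h(m_j).
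\end{equation}

\paragraph{Growth during a query.}
Let $\xi_{m,0}=(I\otimes\bra\zero)\xi_m$ and $\xi_{m,j}=(I\otimes\bra{e_j})\xi_m$, which are vectors in the workspace. For each pair $(m,j)$, the operator $\sigma\otimes(K-K_0)$ contributes
\[
\sqrt x\,\omega_{m,j}\,\sigma\xi_{m,0}\ \text{ to }\ \dot\xi_{m\oplus j,j},\qquad
-\sqrt x\,\omega_{m,j}^{-1}\,\sigma\xi_{m\oplus j,j}\ \text{ to }\ \dot\xi_{m,0}.
\]
The operator $\sigma\otimes K_0$ is anti-Hermitian and preserves $m$, so it does not affect $Y$. Therefore
\[
\frac{\dot Y}2=-\frac E{\pi B}+\sqrt x\,\Re\sum_{m,j}\big(\omega_{m,j}-\bar\omega_{m,j}^{-1}\big)\langle\xi_{m\oplus j,j},\sigma\xi_{m,0}\rangle .
\]
We have $\sum_{m,j}h(m_j)^2\|\xi_{m,0}\|^2\le E$, since $h^2\le h$. We also have $\sum_{m,j}\|\xi_{m\oplus j,j}\|^2\le Y$, since each map $m\mapsto m\oplus j$ is a bijection and the $\ket{e_j}$ are orthonormal. By \eqref{eq:omega} and the Cauchy--Schwarz inequality,
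\[
\frac{\dot Y}2\le-\frac E{\pi B}+3\sqrt{xEY}\le\frac{9\pi}4BxY .
\]
Integrating over the total time $\pi B/2$ gives $Y\le\exp(2+\frac94\pi^2B^2x)$. At the end $\lambda=1/2$, so
\begin{equation}\label{eq:weighted}
\sum_me^{W(m)}\|\phi_m\|^2\le\exp(2+23B^2x).
\end{equation}

\paragraph{Conclusion.}
Since $0\le\Im\theta\le1/L$,
\[
\ln|z^m|^2=-2\Im\theta\sum_jm_j\le\frac{2\ell}L\,\big|\{j:m_j<0\}\big|\le W(m).
\]
By orthogonality, $\mathbb E_r|g|^2\le\mathbb E_r\|\phi\|^2=\sum_m|z^m|^2\|\phi_m\|^2$. Now apply \eqref{eq:weighted}.
\end{proof}

\subsection{Algorithms with bounded memory}

\begin{proposition}\label{prop:derivative}
Let $a_r(\theta)$ be the probability that a $(T,S)$-algorithm accepts the oracle $\mathcal O(r,\theta)$, and let $S'=S+L^2$. There is a balanced $r$ such that
\[
\sup_{\theta\in\mathbb R}|a_r'(\theta)|=O\Big(L\min\big\{S'+T\sqrt{S'x},\ \ L^2+T^2x,\ \ T\sqrt{Nx}\big\}\Big).
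\]
The implied constant is absolute.
\end{proposition}
\begin{proof}
We may assume $T\ge1$. It suffices to find a balanced $r$ for each of the three bounds separately.

For complex $\theta$, let a query $R=\exp(\frac\pi2\sigma\otimes K)$ act on matrices by $X\mapsto RXR^{-1}$. This extends $a_r$ to an entire $2\pi$-periodic function. Let $\Sigma=\{\theta:|\Im\theta|\le1/(2L)\}$.

\paragraph{Growth controls the derivative.}
Suppose that $|a_r|\le e^\Lambda$ on $\Sigma$, where $\Lambda\ge1$. On the real axis $|a_r|\le1$. By Hadamard's three-lines theorem, $|a_r(\theta)|\le e^{2L\Lambda|\Im\theta|}$ on $\Sigma$. Cauchy's estimate on a circle of radius $1/(2L\Lambda)$ then gives
\begin{equation}\label{eq:bernstein}
\sup_{\theta\in\mathbb R}|a_r'(\theta)|\le2eL\Lambda .
\end{equation}

\paragraph{One amplitude.}
Let $g$ be a $B$-query amplitude. For $\theta\in\Sigma$, the value $|g(r,\theta)|^2$ is at most the mean of $|g(r,\cdot)|^2$ over the disc of radius $1/(2L)$ around $\theta$. By periodicity, this is at most $16L$ times its mean over the rectangle $[0,2\pi]+\ii[-1/L,1/L]$. We apply Lemma~\ref{lem:strip} and then condition on $r$ being balanced. This yields
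\begin{equation}\label{eq:sup}
\mathop{\mathbb E}_{r\text{ balanced}}\ \sup_{\theta\in\Sigma}|g(r,\theta)|^2\le16L(N+1)^Le^{2+23B^2x}=e^{O(L^2+B^2x)} .
\end{equation}

\paragraph{The first bound.}
Let $B=\lceil\sqrt{S'/x}\rceil$, so that $B^2x\le4S'$. Cut the algorithm into $k=\lceil T/B\rceil$ segments of $B$ queries each, padding the last one with trivial queries. Let $\mathcal E_1(r,\theta),\dots,\mathcal E_k(r,\theta)$ be the resulting maps on $2^S\times2^S$ matrices.

Fix a segment $\mathcal E_s$, and dilate its channels to unitaries using fresh ancillas. Let $A(r,\theta)$ be the product of these unitaries and the queries. For basis states $u,u',v,v'$ of the memory,
\[
\bra v\,\mathcal E_s(\ket u\bra{u'})\,\ket{v'}=\bra{u',\zero}\,A^{-1}\,(\ket{v'}\bra v\otimes I)\,A\,\ket{u,\zero}.
\]
This is a $2B$-query amplitude. There are $2^{4S}$ such entries, and $\|\mathcal E_s\|$ is at most the sum of their absolute values. Put $X_s(r)=\sup_{\theta\in\Sigma}\|\mathcal E_s(r,\theta)\|$. Taking expectations over balanced $r$, we obtain from \eqref{eq:sup} that
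\[
\mathbb E\,X_s^2\le2^{8S}e^{O(L^2+B^2x)}=e^{O(S')} .
\]
By Jensen's inequality, $\mathbb E\ln X_s=O(S')$. By linearity of expectation, some balanced $r$ satisfies
\[
\sum_{s=1}^k\ln X_s(r)=O(kS')=O\big(S'+T\sqrt{S'x}\big).
\]
On $\Sigma$ we have $|a_r|\le\prod_sX_s(r)$, so \eqref{eq:bernstein} gives the first bound.

\paragraph{The other two bounds.}
Dilating the whole algorithm shows that $a_r(\theta)$ is itself a $2T$-query amplitude. By \eqref{eq:sup}, some balanced $r$ admits $\Lambda=O(L^2+T^2x)$ in \eqref{eq:bernstein}. This is the second bound.

For real $\theta$, we have $\|\partial_\theta K\|=\sqrt{Nx}$, and $K$ is anti-Hermitian. Hence the derivative of each query has norm at most $\frac\pi2\sqrt{Nx}$. It follows that $|a_r'|\le\pi T\sqrt{Nx}$ for every $r$.
\end{proof}

The memory bound was used only between segments. The proposition therefore also holds for algorithms that use unlimited memory, provided that they shrink it to $S$ qubits after every $\lceil\sqrt{S'/x}\rceil$ queries.

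\subsection{General functionals}

For a continuous $f\colon[0,1]\to\mathbb R$, define its Chebyshev coefficients on $[\alpha,\beta]$ by
\[
c_k=\frac1{2\pi}\int_0^{2\pi}u(\vartheta)e^{-\ii k\vartheta}\,d\vartheta,\qquad u(\vartheta)=f\Big(\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\vartheta\Big).
\]

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0$ with the following property. Let $N$ and $[\alpha,\beta]$ be admissible, let $x=(\sqrt\beta-\sqrt\alpha)^2/2$, and suppose that
\[
M:=\frac{N|c_{2L}|}\eps\ge C_0L^2 .
\]
If a $(T,S)$-algorithm estimates $\sum_if(p_i)$ to additive error $\eps$ with probability at least $2/3$, then
\[
T=\Omega\left(\sqrt{\frac Mx}+\frac M{\sqrt{x\min\{N,\,S+L^2\}}}\right).
\]
\end{theorem}
\begin{proof}
Since $L$ is odd, the angles $2\pi s/L$ and $\pi+2\pi s/L$ together run through all multiples of $\pi/L$ modulo $2\pi$. For every balanced $r$, the value of the functional on \eqref{eq:dist} is therefore
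\[
F(\theta)=\text{constant}+\frac NL\sum_{s=0}^{2L-1}u\Big(\theta+\frac{\pi s}L\Big).
\]
This function has period $\pi/L$, and its Fourier coefficient of order $2L$ is $2Nc_{2L}$. A Fourier coefficient of nonzero order is at most $(\max F-\min F)/2$ in absolute value. Hence $\max F-\min F\ge4M\eps$.

Choose a maximizer and a minimizer at distance at most $\pi/L$, and cut the interval between them into $\lfloor M\rfloor$ equal parts. The endpoints $\theta_1,\theta_2$ of some part satisfy
\[
|F(\theta_1)-F(\theta_2)|\ge4\eps,\qquad|\theta_1-\theta_2|\le\frac\pi{L\lfloor M\rfloor}.
\]
Let the algorithm accept if its estimate is closer to $F(\theta_1)$ than to $F(\theta_2)$. For every balanced $r$, we get $a_r(\theta_1)-a_r(\theta_2)\ge1/3$, and so $\sup|a_r'|\ge L\lfloor M\rfloor/(3\pi)$. By Proposition~\ref{prop:derivative}, there is an absolute constant $C_1\ge1$ with
\[
M\le C_1\min\big\{S'+T\sqrt{S'x},\ L^2+T^2x,\ T\sqrt{Nx}\big\}.
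\]

Take $C_0=2C_1$. The second term gives $T=\Omega(\sqrt{M/x})$, and the third gives $T=\Omega(M/\sqrt{Nx})$. If $S'\le M/(2C_1)$, the first term gives $T=\Omega(M/\sqrt{S'x})$. Otherwise $M/\sqrt{S'x}=O(\sqrt{M/x})$, so the same bound follows from the second term.
\end{proof}

The proof uses only that the algorithm distinguishes the distributions at $\theta_1$ and $\theta_2$, each given up to relabeling. The bound therefore holds for this decision problem.

\subsection{Shannon and Tsallis entropies}

\begin{theorem}\label{thm:ts-low}
For $0<q<3/2$, sufficiently large $n$, $\eps$ as in \eqref{eq:range}, and every $S$,
\[
\Q_q(n,\eps,S)=\tW\big(n^{3/2-q}/(\eps\sqrt S)+D_q\big).
\]
\end{theorem}
\begin{proof}
We have $\mathrm H_q(p)=\sum_if_q(p_i)$, where $f_q(p)=(p^q-p)/(1-q)$ for $q\ne1$ and $f_1(p)=-p\ln p$. We use intervals $[\alpha,\beta]=[0,2x]$, which agrees with the definition of $x$.

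By the beta integral \cite[Eq.~5.12.5]{DLMF}, the Fourier coefficient of order $k$ of $(1+\cos\vartheta)^q$ is
\[
\frac{2^{-q}\,\Gamma(2q+1)}{\Gamma(q+1+k)\,\Gamma(q+1-k)} .
\]
For $k\ge2$, the linear term of $f_q$ contributes nothing, and the reflection formula gives
\[
|c_k|=\Big(\frac x2\Big)^q\,\frac{|\sin\pi q|}{\pi|1-q|}\cdot\frac{\Gamma(2q+1)\,\Gamma(k-q)}{\Gamma(k+q+1)} .
\]
Since $f_q\to f_1$ uniformly as $q\to1$, the case $q=1$ has $|c_k|=x/(k(k^2-1))$. In all cases,
\[
M=\Theta\left(\frac{Nx^q}{\eps L^{1+2q}}\right).
\]
Let $N_0=\Theta(n)$ be the largest multiple of $L$ with $2N_0<n$. We apply Theorem~\ref{thm:general} with three choices of parameters.
\begin{itemize}
\item For every $q$, take $N=N_0$ and $x=1/(2N_0)$. Then $M=\Theta(n^{1-q}/(\eps L^{1+2q}))$. By \eqref{eq:range}, $M=\Omega(L^{5-2q})$, which exceeds $C_0L^2$ for large $n$ because $q<3/2$. We obtain
\[
T=\tW\left(\frac{n^{1-q/2}}{\sqrt\eps}+\frac{n^{1-q}}\eps+\frac{n^{3/2-q}}{\eps\sqrt S}\right).
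\]
This proves the theorem for $q=1$.

\item For $q<1$, take $N=N_0$ and $x=(\eps L^6/N_0)^{1/q}$. Since $\eps\le1$, we have $2N_0x\le1$ for large $n$, so the pair is admissible. Here $M=\Theta(L^{5-2q})\ge C_0L^2$. We obtain $T=\tW((n/\eps)^{1/(2q)})$.

\item For $q>1$, take $N=L$ and $x=1/(2L)$. Then $M=\Theta(L^{-3q}/\eps)$, which exceeds $C_0L^2$ because $\eps\le n^{1-q}$. We obtain $T=\Omega(M)=\tW(1/\eps)$.
\end{itemize}
Together these give every term of the claimed bound.
\end{proof}

\end{document}
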